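\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bt}{\bm{\theta}}
\title{A short proof of the fake-news threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Rehsmann, Roussillon, and Schweinzer study a credence-goods duopoly in which the firms' information releases add up to the precision of a quality ranking. Their central result is that, for high consumer heterogeneity and suitable qualities, the weaker firm releases nothing while its rival's release is positive. We give a short proof in their setting: uniform tastes, quadratic costs, and a smooth ranking that is concave in precision and perfect in the limit. For sufficiently close qualities, the weaker firm has a most preferred precision, and heterogeneity can be chosen so that the stronger firm supplies exactly that precision. The resulting profile is a Nash equilibrium of the information game. The argument needs no dispersion bound, hazard-rate condition, or separate existence theorem.

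\medskip
\noindent JEL: \textit{C72, D83, L15.}

\noindent Keywords: \textit{Labeling, Credence goods, Contests, Obfuscation.}
\end{abstract}

\section{Introduction}

A quality ranking affects the weaker of two competitors in opposite ways. It makes the products look different, which raises prices, and it tends to expose that competitor as the weaker one. Rehsmann, Roussillon, and Schweinzer (2025), henceforth RRS, call these the \emph{differentiation} and \emph{categorization} effects and let the firms themselves determine the ranking's precision. The result behind their title, their Proposition~3, finds qualities and a level of consumer heterogeneity at which the two effects cancel. At this threshold to ``fake news,'' only the stronger firm releases information.

RRS locate a zero of the weaker firm's marginal revenue by combining Cauchy's mean value theorem, the envelope theorem, L'H\^opital's rule, and the intermediate value theorem. They draw on three preliminary lemmas and a bound on the dispersion of qualities. This yields a solution of the first-order conditions. Whether such a solution is an equilibrium is treated in two further propositions, which involve five more lemmas and conditions on the ranking's hazard rate.

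We use the \emph{global maximum} of the weaker firm's revenue instead. A firm that receives its most preferred precision for free cannot gain by deviating, whatever the shape of its payoff. It remains to make the stronger firm supply that precision. Its marginal revenue divided by precision is decreasing, so its first-order condition is sufficient, and this condition can be solved for the heterogeneity parameter.

We keep the specification of RRS: uniform tastes, quadratic costs, and a smooth ranking that is concave in precision and perfect in the limit. Our main result, Proposition~\ref{p:main}, gives the threshold for all sufficiently close qualities, as their proof does, and shows that it is a Nash equilibrium of the information game.

Three complements, none of which is needed for that proof, address broader readings of the result. \emph{First}, at \emph{every} sufficiently high heterogeneity there are qualities for which the first-order conditions give the weaker firm a zero release. \emph{Second}, for close qualities and under the regularity conditions of RRS, the release solving these conditions is positive below the threshold and negative on an interval above it. \emph{Third}, the informal discussion in RRS suggests that a threshold exists for every quality spread and that obfuscation persists at all higher heterogeneities. Both extensions fail in their ratio-based example.

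\subsection*{Related literature}

The model is due to RRS and builds on the contests of Tullock (1980) and Lazear and Rosen (1981). Two ideas used below are theirs: adding the firms' first-order conditions, and comparing an almost even chance of winning with the loser's prize under a perfect ranking. Our contribution is the direct passage from this comparison to an equilibrium, together with the complements. At the threshold, it replaces their use of the single-crossing aggregation theorem of Quah and Strulovici (2012). We know of no proof of the threshold result by other authors. We do not treat their welfare results or their general existence claims.

The pricing stage is the uncovered-market duopoly of Choi and Shin (1992), in the tradition of Shaked and Sutton (1982). That rankings can increase market power is shown by Bouton and Kirchsteiger (2015). The bound on expected order statistics in the proof of Lemma~\ref{l:disp} is classical; see David and Nagaraja (2003, Section~4.2).

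Section~\ref{s:model} recalls the model and Section~\ref{s:results} states the results. Appendix~\ref{s:examples} contains the examples and Appendix~\ref{s:proofs} the proofs, which rely on no result of RRS.

\section{Model of a labeled credence market}\label{s:model}

\subsection{Supply side}

Two qualities are drawn independently from a distribution $F$ on $[0,\bar\theta]$ with continuous positive density, mean $m$, and variance $\sigma^2$. Firms are numbered so that $\bt=(\theta_1,\theta_2)$ satisfies $\theta_1\ge\theta_2>0$. Knowing $\bt$, firm $i$ releases information $\rho_i\in\mathbb R$ at cost $\delta\rho_i^2/2$, where $\delta>0$. The ranking has precision $r=|\rho_1+\rho_2|$ and places firm~1 first with probability $q(\bt,r)$. Primes denote derivatives in $r$. We assume:
\begin{itemize}
\item[(Qa)] $q$ and $q'$ are continuous, and $q=1/2$ if $r=0$ or $\theta_1=\theta_2$;
\item[(Qb)] for $\theta_1>\theta_2$, $q$ is strictly increasing and concave in $r$;
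\item[(Qc)] for $\theta_1>\theta_2$, $q\to1$ as $r\to\infty$.\footnote{(Qa) and (Qb) come from the assumptions $\mathcal Q$ of RRS. They do not list (Qc) but use it in their Lemma~1 and in the proof of their Proposition~3. Appendix~\ref{s:bounded} shows that it cannot be omitted. Numbered references are to the August 2025 arXiv version.}
\end{itemize}

\subsection{Demand side}

There is a unit mass of consumers with tastes $\mu$ uniform on $[0,s]$, where $s>0$ measures heterogeneity. Each buys at most one unit and obtains $\mu\Lambda-p$ from expected quality $\Lambda$ at price $p$. Consumers see only $r$ and the ranks. Put $x=2q-1$. The first- and second-ranked products then have expected qualities
\begin{equation}\label{e:y}
\Lambda^1=m(1+y),\qquad \Lambda^2=m(1-y),\qquad
y(r)=\frac{\E[(\theta_1-\theta_2)\,x(\bt,r)]}{2m},
\end{equation}
where $\E$ is the prior expectation over ordered quality pairs. In particular, $y$ does not depend on the realized qualities.

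\subsection{Labeling contest}

Prices $p^1,p^2$ are set once ranks are known. For $r>0$, the marginal consumers are $(p^1-p^2)/(\Lambda^1-\Lambda^2)$ and $p^2/\Lambda^2$. Each revenue is concave in the own price where demand is positive. The first-order conditions $2p^1=p^2+s(\Lambda^1-\Lambda^2)$ and $2p^2=p^1\Lambda^2/\Lambda^1$ give the two ranks the revenues $s\pi^1$ and $s\pi^2$, with
\begin{equation}\label{e:prizes}
\pi^1=\frac{4(\Lambda^1)^2(\Lambda^1-\Lambda^2)}{(4\Lambda^1-\Lambda^2)^2},\qquad
\pi^2=\frac{\Lambda^1\Lambda^2(\Lambda^1-\Lambda^2)}{(4\Lambda^1-\Lambda^2)^2}.
\end{equation}
Both prizes vanish at $r=0$. Write $T=\pi^1+\pi^2$ for their total and $D=\pi^1-\pi^2$ for their difference. Firm $i$'s payoff is
\begin{equation}\label{e:payoff}
u_i=s\,b_i(r)-\frac{\delta}{2}\rho_i^2,\qquad
b_1=\frac{T+xD}{2},\qquad b_2=\frac{T-xD}{2}.
\end{equation}
An \emph{equilibrium} is a pure-strategy Nash equilibrium of this information game at the given $\bt$.\footnote{These are the payoffs in Propositions~2 and~3 of RRS. We do not claim that an equilibrium exists for all realizations of $\bt$ at once.}

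\section{Results}\label{s:results}

The assumptions of Section~\ref{s:model} are in force throughout.

\subsection{Preliminaries}

Let $\mathcal C$ be the class of bounded, continuous, strictly increasing, concave functions on $[0,\infty)$ that vanish at zero and are continuously differentiable for $r>0$. By concavity,
\begin{equation}\label{e:C}
g\in\mathcal C\quad\Longrightarrow\quad g'(r)\text{ and }g(r)/r\text{ are positive and nonincreasing for }r>0.
\end{equation}

\begin{lemma}\label{l:shape}
The functions $y$, $T$, $D$ and, for $\theta_1>\theta_2$, $x(\bt,\cdot)$ belong to $\mathcal C$.
\end{lemma}

\subsection{The labeling application}

When $r=\rho_1+\rho_2>0$, the firms' first-order conditions are
\begin{equation}\label{e:foc}
\delta\rho_i=s\,b_i'(r),\qquad i=1,2.
\end{equation}
We first record the invariance observed by RRS in their Proposition~2 and Corollary~1.

\begin{proposition}\label{p:foc}
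For every $s$ and $\bt$, \eqref{e:foc} has exactly one solution $\rho^*(s)$ with a positive sum $r^*(s)$. This sum does not depend on $\bt$ and increases continuously from $0$ to $\infty$ with $s$. Every equilibrium equals $\rho^*(s)$ or $-\rho^*(s)$.
\end{proposition}

Our main result contains Proposition~3 of RRS.

\begin{proposition}[Threshold]\label{p:main}
Fix $\delta>0$ and $\theta_1\in(0,\bar\theta]$. For every $\theta_2<\theta_1$ sufficiently close to $\theta_1$, there is a heterogeneity $\tilde s$ at which $\rho^*(\tilde s)$ is an equilibrium with
\[
\rho_1^*(\tilde s)>0,\qquad \rho_2^*(\tilde s)=0.
\]
Moreover, $\tilde s$ can be chosen so that $\tilde s\to\infty$ as $\theta_2\uparrow\theta_1$.
\end{proposition}

Intuitively, a precise ranking raises both prizes almost to their limits. If the realized qualities are close, firm~2 still wins almost half the time, whereas it never wins under a perfect ranking. Its revenue therefore peaks at a finite precision, and $\tilde s$ is the heterogeneity at which firm~1 chooses that precision on its own.

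\begin{remark}[Prescribed heterogeneity]
Best responses depend on $s$ and $\delta$ only through $s/\delta$. The same qualities thus give the same equilibrium at any prescribed $s$ if the cost parameter is $\delta s/\tilde s$.
\end{remark}

\subsection{Away from the threshold}

One can also prescribe both $s$ and $\delta$ and vary the qualities alone. Let $z=y/y(\infty)$, the expected quality gap as a fraction of its value under a perfect ranking.

\begin{proposition}\label{p:every}
Let $z(r^*(s))>5/6$, as holds for all sufficiently high $s$ at fixed $\delta$. Then there are qualities $\theta_1>\theta_2$ for which the solution of \eqref{e:foc} has $\rho_1^*(s)>0=\rho_2^*(s)$, and others for which $\rho_2^*(s)<0$.
\end{proposition}

To follow the sign of $\rho_2^*$ at fixed qualities, we add two conditions of RRS. These are their dispersion bound and their first hazard-rate condition, which we write as
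\begin{gather}
\sigma\le m/\sqrt3,\tag{A1}\label{A1}\\
L=\log\frac{q}{1-q}\ \text{ is convex in } r.\tag{R1}\label{R1}
\end{gather}

\begin{lemma}\label{l:disp}
Under \eqref{A1}, both prizes are concave in $r$, ${\pi^2}'\ge my'/343>0$, and ${\pi^1}'>4{\pi^2}'$.
\end{lemma}

\begin{proposition}\label{p:sign}
Assume \eqref{A1}, \eqref{R1}, and that $q$ and $y$ are twice differentiable in $r>0$. Fix $\delta$ and $\theta_1$, and let $\theta_2<\theta_1$ be sufficiently close to $\theta_1$. Define $\hat s$ by $q(\bt,r^*(\hat s))=4/5$. Then $\tilde s<\hat s$, and
\begin{itemize}
\item[(i)] for $s<\tilde s$, $\rho^*(s)$ is an equilibrium in which both releases are positive;
\item[(ii)] for $\tilde s<s\le\hat s$, the solution of \eqref{e:foc} has $\rho_2^*(s)<0$.
\end{itemize}
\end{proposition}

The range $q\le4/5$ contains the range $rq'/(1-q)\le1$ on which the existence argument of RRS operates. Indeed, \eqref{R1} and $L(0)=0$ give $rq'/(1-q)=qrL'\ge qL$, and $qL>1$ for $q\ge4/5$.

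\begin{remark}[Sign reversal]
Negative releases appear above only as solutions of \eqref{e:foc}, and this cannot be improved while $r=|\rho_1+\rho_2|$ and all real releases are allowed. If $\rho_1+\rho_2=r>0$ and $\rho_2<0$, firm~1 obtains the same precision more cheaply by releasing $|\rho_2|-r$ in place of $|\rho_2|+r$. Strict obfuscation in equilibrium thus requires a rule against reversing the sign of the sum. Propositions~\ref{p:main} and~\ref{p:sign}(i) need no such rule.
\end{remark}

\section{Concluding remarks}

With uniform tastes, quadratic costs, and (Qa)--(Qc), the threshold follows from two facts. For close qualities the weaker firm's revenue attains a maximum, and the stronger firm's marginal revenue per unit of precision is decreasing. Closeness is used only for the first fact, so a threshold equilibrium exists for any $\theta_1>\theta_2$ at which firm~2 prefers some imperfect ranking to the perfect one. The dispersion and hazard-rate conditions enter only when we follow the releases on either side of the threshold.

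\appendix

\section{Appendix: Examples}\label{s:examples}

By \eqref{e:foc}, $\rho_2^*(s)$ has the sign of $b_2'(r^*(s))$.

\subsection{Ratio-based ranking}

Let $F$ be uniform on $[0,1]$ and $q=1/(1+e^{-kr})$, with $k=\log(\theta_1/\theta_2)$. This is the Tullock example of RRS, and it satisfies (Qa)--(Qc), \eqref{A1}, and \eqref{R1}. Since $q'=k/(2+2\cosh kr)$,
\[
\tfrac14ke^{-kr}\le q'\le ke^{-kr},\qquad rq'\le\frac{kr}{4+(kr)^2}\le\frac14.
\]
Given $\eta>0$, restrict the expectation $y'=\E[(\theta_1-\theta_2)q']/m$ to pairs with $\eta/2\le k\le\eta$. With Lemma~\ref{l:disp}, this gives ${\pi^2}'\ge c_\eta e^{-\eta r}$ for some $c_\eta>0$. As $b_2=\pi^2+(1-q)D$,
\begin{equation}\label{e:tullock}
b_2'\ge{\pi^2}'-q'D\ge c_\eta e^{-\eta r}-D(\infty)\,ke^{-kr}.
\end{equation}

\emph{Obfuscation does not persist.} For fixed $k>0$, take $\eta=k/2$. Then \eqref{e:tullock} is positive for large $r$, so $\rho_2^*(s)>0$ for all large $s$.

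\emph{Wide spreads have no threshold.} The limit $a=y'(0+)=\E[(\theta_1-\theta_2)k]/(4m)$ is positive and finite. By \eqref{e:prizes}, ${\pi^2}'\to2ma/9$ and $D/r\to2ma/3$ as $r\to0$. Hence $b_2'\ge{\pi^2}'-D/(4r)>0$ on an interval $(0,\varepsilon]$ that does not depend on $k$. For $r\ge\varepsilon$, take $\eta=1$. Then \eqref{e:tullock} is positive whenever $k>1$ and $D(\infty)ke^{-(k-1)\varepsilon}<c_1$. For large $\theta_1/\theta_2$, therefore, $\rho_2^*(s)>0$ at every $s$.

\subsection{A ranking that stays imperfect}\label{s:bounded}

Let $x=(\theta_1-\theta_2)(1-e^{-r})/(6\bar\theta)\le1/6$, which satisfies (Qa) and (Qb) but not (Qc). Here $x'/x=y'/y$. By \eqref{e:TD} below, $D/y$ decreases from $2m/3$, and $T'>6my'/25$. Thus
\[
(xD)'\le 2xy'D/y\le 2my'/9<T',
\]
and $\rho_2^*(s)>0$ for all qualities and all $s$.

\section{Appendix: Proofs}\label{s:proofs}

\begin{proof}[\textnormal{\textbf{Proof of Lemma~\ref{l:shape}}}]
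For $x$, the claim restates (Qa) and (Qb). Since $0\le x\le1$ and $0\le x'\le x/r\le1/r$, dominated convergence allows us to take limits and differentiate under the expectation in \eqref{e:y}. Hence $y\in\mathcal C$. With $w=3+5y$, the prizes \eqref{e:prizes} give
\begin{equation}\label{e:TD}
\begin{aligned}
D&=\frac{2my(1+y)}{3+5y}=\frac{2m}{25}\Bigl(w-1-\frac6w\Bigr),\\
T&=\frac{5+3y}{3+5y}\,D=\frac{2m}{125}\Bigl(3w+13-\frac{34}{w}-\frac{96}{w^2}\Bigr).
\end{aligned}
\end{equation}
Both right-hand sides vanish at $w=3$, and each of their nonconstant terms is strictly increasing and concave in $w$. So $D,T\in\mathcal C$.
\end{proof}

\begin{proof}[\textnormal{\textbf{Proof of Proposition~\ref{p:foc}}}]
Adding the conditions \eqref{e:foc} gives $s=\delta r/T'(r)$. The right-hand side does not involve $\bt$ and, by \eqref{e:C}, increases continuously and strictly from $0$ to $\infty$. This determines $r^*(s)$, and \eqref{e:foc} then determines $\rho^*(s)$.

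Payoffs are unchanged under $\rho\mapsto-\rho$, so it remains to exclude equilibria with $r=0$, in which $u_1\le0$. If $\rho_2\ne0$, firm~1 earns a positive payoff by releasing nothing. If $\rho_2=0$, a small release $\varepsilon>0$ earns at least $s\varepsilon T(1)/2-\delta\varepsilon^2/2>0$.
\end{proof}

\begin{proof}[\textnormal{\textbf{Proof of Proposition~\ref{p:main}}}]
\emph{Firm 2 has a most preferred precision.} Take any $R$ large enough that $T(R)\ge T(\infty)-D(\infty)$. As $\theta_2\uparrow\theta_1$, (Qa) gives $x(\bt,R+1)\to0$, so $b_2(R+1)\to T(R+1)/2$. For $\theta_2$ close to $\theta_1$, therefore,
\begin{equation}\label{e:beat}
b_2(R+1)>T(R)/2.
\end{equation}
But $b_2\le T(R)/2$ on $[0,R]$, and (Qc) gives $b_2(\infty)=(T(\infty)-D(\infty))/2\le T(R)/2$. Hence $b_2$ attains its global maximum at some $\tilde r>R$. There $b_2'=0$ and so $b_1'=T'$. Set
\[
\tilde s=\delta\tilde r/T'(\tilde r),\qquad(\rho_1,\rho_2)=(\tilde r,0).
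\]

\emph{Neither firm deviates.} Firm~2 has its highest possible revenue and no cost. Firm~1's payoff against $\rho_2=0$ is $\tilde s\,b_1(r)-\delta r^2/2$, with $r=|\rho_1|$. Its derivative has the sign of $\tilde s\,b_1'(r)/r-\delta$, which vanishes at $\tilde r$. By Lemma~\ref{l:shape} and \eqref{e:C},
\begin{equation}\label{e:key}
\frac{2b_1'}{r}=\frac{T'}{r}+x'\,\frac Dr+D'\,\frac xr\quad\text{is strictly decreasing.}
\end{equation}
So the payoff rises up to $\tilde r$ and falls thereafter, and $(\tilde r,0)=\rho^*(\tilde s)$ is an equilibrium.

Finally, $\tilde s>\delta R/T'(R)$ and $R$ can be taken arbitrarily large. Hence $\tilde s\to\infty$ as $\theta_2\uparrow\theta_1$.
\end{proof}

This completes the proof of the main result. The remaining proofs concern the complements.

\begin{proof}[\textnormal{\textbf{Proof of Proposition~\ref{p:every}}}]
Fix $r=r^*(s)$, which is common to all $\bt$. Average over $\bt$ using the prior weighted by $(\theta_1-\theta_2)/\E[\theta_1-\theta_2]$. By \eqref{e:y} and (Qc), $x$ and $x'$ average to $z$ and $z'$. By \eqref{e:TD}, $D/z$ is decreasing and $T/D$ decreases from $5/3$. Thus $z'D\ge zD'$ and $T'\le\frac53D'$, and the average of $2b_2'$ is
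\[
T'-z'D-zD'\le\bigl(\tfrac53-2z\bigr)D'<0.
\]
So $b_2'(r)<0$ for some $\theta_1>\theta_2$. Now raise $\theta_2$ to $\theta_1$, where $b_2'(r)=T'(r)/2>0$. By continuity, $b_2'(r)=0$ at an intermediate value, and there $\rho^*(s)=(r,0)$.
\end{proof}

\begin{proof}[\textnormal{\textbf{Proof of Lemma~\ref{l:disp}}}]
For $\Theta\sim F$, the Cauchy--Schwarz inequality gives
\[
\E[\theta_1-\theta_2]=2\operatorname{Cov}\bigl(\Theta,2F(\Theta)-1\bigr)\le2\sigma/\sqrt3.
\]
Under \eqref{A1}, therefore, $y\le1/3$ and $w\le14/3$. By \eqref{e:TD},
\[
\pi^2=\frac{m}{125}\Bigl(18-2w-\frac4w-\frac{96}{w^2}\Bigr).
\]
This is concave in $w$, with slope $m/1715$ at $w=14/3$. Hence ${\pi^2}'\ge my'/343$ and $\pi^2$ is concave in $r$. So is $\pi^1=(T+D)/2$. Finally, $\pi^1/\pi^2=4(1+y)/(1-y)$ exceeds $4$ and is increasing, which gives ${\pi^1}'>4{\pi^2}'$.
\end{proof}

\begin{proof}[\textnormal{\textbf{Proof of Proposition~\ref{p:sign}}}]
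By \eqref{e:beat}, $T(\tilde r)-x(\tilde r)D(\tilde r)>T(R)$. Hence $x(\tilde r)<(T(\infty)-T(R))/D(R)$, which is below $3/5$ if $R$ is chosen large. Thus $q(\bt,\tilde r)<4/5$ and $\tilde s<\hat s$.

Using $q'=q(1-q)L'$, write
\[
\Psi=\frac{b_2'}{q(1-q)}=\frac{{\pi^1}'}{q}+\frac{{\pi^2}'}{1-q}-L'D.
\]
In $\Psi'$, the terms containing second derivatives are nonpositive by Lemma~\ref{l:disp} and \eqref{R1}. Dropping them and using ${\pi^1}'>4{\pi^2}'>0$ leaves
\[
\Psi'\le L'\Bigl(\frac{{\pi^2}'}{1-q}-\frac{{\pi^1}'}{q}\Bigr)<0\qquad\text{whenever }q\le4/5.
\]
Since $\Psi(\tilde r)=0$, this gives the stated signs of $\rho_2^*$. Also $\rho_1^*>0$, because $b_1'>0$.

It remains to check equilibrium for $s<\tilde s$. Regard a deviating firm as choosing the sum $t=\rho_1+\rho_2$. Its rival's release is positive, so $t<0$ is worse than $|t|$. For $t>0$, firm~1's marginal payoff has the sign of $s\,b_1'(t)/t+\delta\rho_2^*/t-\delta$. This vanishes at $r^*$ and is decreasing by \eqref{e:key}. For firm~2, $b_2'=q(1-q)\Psi$ is a product of nonnegative decreasing functions on $(0,\tilde r]$. Its payoff is therefore concave on $[0,\tilde r]$ and maximal there at $r^*$. Any $t>\tilde r$ yields no more revenue than $\tilde r$ and costs more, since $\rho_1^*<\tilde r$.
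\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Bouton, L. and Kirchsteiger, G. (2015). Good rankings are bad: Why reliable rankings can hurt consumers. NBER Working Paper 21083.
\item Choi, C.~J. and Shin, H.~S. (1992). A comment on a model of vertical product differentiation. \emph{Journal of Industrial Economics}, 40(2):229--231.
\item David, H.~A. and Nagaraja, H.~N. (2003). \emph{Order Statistics}. Wiley, 3rd edition.
\item Lazear, E.~P. and Rosen, S. (1981). Rank-order tournaments as optimum labor contracts. \emph{Journal of Political Economy}, 89(5):841--864.
\item Quah, J.~K.-H. and Strulovici, B. (2012). Aggregating the single crossing property. \emph{Econometrica}, 80(5):2333--2348.
\item Rehsmann, D., Roussillon, B., and Schweinzer, P. (2025). Contesting fake news. arXiv:2508.19837. Earlier version: CESifo Working Paper 10632 (2023).
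\item Shaked, A. and Sutton, J. (1982). Relaxing price competition through product differentiation. \emph{Review of Economic Studies}, 49(1):3--13.
\item Tullock, G. (1980). Efficient rent seeking. In Buchanan, J.~M., Tollison, R.~D., and Tullock, G., editors, \emph{Toward a Theory of the Rent-Seeking Society}, pages 97--112. Texas A\&M University Press.
\end{list}

\end{document}
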